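# Singular limit points and the duality gap in interior-point methods for analytic mathematical programs with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit points of interior-point methods for the mathematical program with equilibrium constraints (MPEC) are studied without any constraint qualification. The residual considered is the norm of the Lagrangian gradient plus the sum of the absolute complementarity products. For real analytic data it is shown that this residual locally bounds the error in the objective value, linearly and uniformly in the multipliers. A computable logarithmic correction of the Lagrangian gives the limiting value to higher order. Limits along which the residual vanishes have finitely many objective values on each compact set, and they are critical points on the strata of a stratification determined by the constraints. For polynomial data, the distance from the objective value to a fixed finite set satisfies a global bound whose constant depends only on the degree and the dimensions. A regularized relaxed barrier method is then analyzed for analytic data. If its iterates are bounded, either all limit points are infeasible stationary points, or the residual tends to zero and the objective values converge R-linearly. The limits need not be B-stationary. The results include analytic nonlinear programs as a special case.

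**Key words.** Duality gap, error bound, interior-point methods, mathematical programming with equilibrium constraints, Sard theorem, singular stationary point

## 1. Introduction

Let $f$, $c$, $g$ and $F$ map $\Re^{n+m}$ into $\Re$, $\Re^p$, $\Re^\ell$ and $\Re^m$, respectively. The MPEC asks for the minimum of $f(x,y)$ subject to $c(x,y)\le0$, where $y$ solves the variational inequality defined by $F(x,\cdot)$ on $\{y: g(x,y)\le 0\}$. Interior-point methods are applied to its KKT form

$$\min\ f(s)\quad\text{s.t.}\quad c(s)\le0,\quad H(s)=0,\quad \lambda\ge0,\quad g(s)\le0,\quad \lambda\circ g(s)=0, \tag{1}$$

where $s=(x,y,\lambda)$ and $H=F+\sum_j\lambda_j\nabla_yg_j$. The two problems are equivalent when the lower-level constraints are convex and regular [18,19]. We work with (1) throughout and do not use these two conditions. The case $m=\ell=0$ is the ordinary nonlinear program (NLP). Further equality constraints can be appended to $H$ without changing any proof.

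Liu and Sun [18] relaxed the complementarity constraints to $-\lambda\circ g\le\theta e$, as in Scholtes [26], and reduced $\theta$ in proportion to the barrier parameter $\mu$. Related interior-point methods are given in [17,22,23]. When the penalty parameter of [18] stays bounded, the limit points are strong stationary. Otherwise the method may approach a *singular stationary point*, that is, a feasible point at which the MPEC linear independence constraint qualification (MPEC-LICQ) fails. This notion does not involve $f$, and it may hold at every feasible point. Nevertheless, the experiments in [18] gave good approximate solutions of several singular problems. Two questions arise. Which singular points can be limits? And how far is the computed objective value from its limit when the multipliers are unbounded?

Existing answers rely on regularity. Under the MPEC Mangasarian–Fromovitz condition, limits of the relaxation are C-stationary [13], and B-stationary points can be computed by an active-set method [21]. The error estimates of Ralph and Wright [24] use constraint qualifications and second-order conditions. Basu and Mohammad-Nezhad [3] proved that limits of central paths of polynomial programs are stratified critical points when the constraints are in general position. Bolte, Hochart and Pauwels [7] recover regularity by perturbing the constraints.

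Without regularity one has sequential optimality conditions. Among them is the complementary approximate KKT (CAKKT) condition of Andreani, Martínez and Svaiter [2]; see [1] for MPEC. Several methods produce such points [2,11], but a constraint qualification is again invoked to conclude that they are stationary. The nonsmooth Sard theorem of [6] does not apply to them, because a limit of a central path need not be critical with respect to the feasible set (Example 1).

In a convex program, the duality gap bounds the objective error however large the multipliers are. In this paper we show that a form of this principle holds for all analytic problems. Write $h_i$ for the constraint functions, $w_i$ for their multipliers, and

$$E=\Big\|\nabla f+\sum_iw_i\nabla h_i\Big\|+\sum_i|w_ih_i|.$$

Call $s^*$ *gap stationary* if it is a limit of points at which $E\to0$. For real analytic data we obtain the following results. None needs a constraint qualification, strict complementarity or a second-order condition.

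1. Near $s^*$, and uniformly in $w$, one has $|f(s)-f(s^*)|=O(E)$. Moreover, for $0<E<1$,
$$f(s^*)=f(s)+\sum_iw_ih_i(s)\,\frac{\ln|h_i(s)|}{\ln E}+O\Big(\frac{E}{|\ln E|}\Big).$$
The correction term contains no unknown constant or exponent (Theorem 1).

2. The gap stationary points in a compact set have finitely many objective values. Each is a critical point of $f$ on a stratum of a stratification that depends only on the constraints. For almost every linear perturbation of $f$, they have finitely many components $(x,y)$ (Theorems 1 and 2).

3. Suppose that the Lagrangian is a polynomial of degree $d\ge2$ in $N$ primal and dual variables. Then there are at most $d^N$ numbers such that, at *every* primal-dual point, $f(s)$ is within $C\max\{1,\|s\|\}E$ of one of them. Here $C=1+4d^{2N-1}$ whatever the coefficients, and $C=N+2$ suffices if $d=2$ (Theorem 3). For $d\ge3$, exponential growth in $N$ is unavoidable.

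4. Consider the regularized relaxed barrier method of Section 6, and suppose that its iterates are bounded. Either all its limit points are infeasible stationary, or $E\to0$ and the objective values converge, both R-linearly. In the second case, for almost every linear perturbation of $f$, the whole sequence $(x^j,y^j)$ converges R-linearly (Theorem 4).

These results have antecedents in singularity theory. Without constraints, the first estimate in item 1 follows from the Bochnak–Łojasiewicz inequality [5]. Applied to the Lagrangian, that inequality covers bounded multipliers only. The stratification in item 2 is a real counterpart of the Lagrangian property of limits of logarithmic differentials, due to Kashiwara and Kawai [15]. Item 3 is related to Smale's mean value inequality for polynomials in one variable [27], to Yomdin's quantitative Sard theorem [29], and to the finiteness of asymptotic critical values [16]. To our knowledge, the error formula, the coefficient-free bound and their consequences for CAKKT points and interior-point limits are new.

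Section 2 introduces gap stationarity. Section 3 proves the error formula and the finiteness results, and Section 4 treats polynomial data. Section 5 estimates the residual for the relaxed barrier problem. Section 6 gives the algorithm and its global convergence. Section 7 contains examples that mark the limits of the results.

A few words on notation. The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_1$ is the $\ell_1$ norm, $\circ$ is the componentwise product, $e$ is a vector of ones, and $v_+=\max\{v,0\}$. The columns of $\nabla h$ are the gradients of the components of $h$. We put $\bar n=n+m+\ell$ and $0\ln0=0$. The letter $C$ denotes positive constants, which may change from line to line.

## 2. Gap stationary points of MPEC

The following assumption is in force unless the contrary is stated.

**Assumption 1.** *The functions $f$, $c$, $g$ and $F$ are real analytic on $\Re^{n+m}$.*

Let $h=(c,H,g,\lambda)$, a map with $M=p+m+2\ell$ components. For $w=(w^c,w^H,w^g,w^\lambda)\in\Re^M$ define

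$$L(s,w)=f(s)+w^\top h(s),\qquad E(s,w)=\|\nabla_sL(s,w)\|+\sum_{i=1}^M|w_ih_i(s)|. \tag{2}$$

We recall the standard notions [18,25] in this notation.

**Definition 1.** *Let $s$ be feasible to (1).*

*(1) It is a **weak stationary point** if $E(s,w)=0$ for some $w$ with $w^c\ge0$. It is a **strong stationary point** if, in addition, $w^g_j\ge0$ and $w^\lambda_j\le0$ whenever $g_j(s)=\lambda_j=0$.*

*(2) The **MPEC-LICQ** holds at $s$ if the vectors $\nabla h_i(s)$ with $h_i(s)=0$ are linearly independent. Otherwise $s$ is a **singular stationary point**.*

**Definition 2.** *A point $s^*\in\Re^{\bar n}$ is **gap stationary** if there are $s^k\to s^*$ and $w^k\in\Re^M$ with $E(s^k,w^k)\to0$.*

This is the CAKKT condition of [2] for the functions $h_i$, with feasibility and the signs of the multipliers left out. Our theorems restrict the set of such points, so the omission only strengthens them. The set of gap stationary points is closed.

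**Proposition 1.** *Weak stationary points and local minimizers of (1) are gap stationary. Conversely, let $s^*$ be feasible and gap stationary, with $(w^k)^c\ge0$ in Definition 2. If the MPEC-LICQ holds at $s^*$, then $s^*$ is weak stationary.*

*Proof.* For a weak stationary point take a constant sequence. A local minimizer $s^*$ of (1) is also a local minimizer subject to $c\le0$, $H=0$ and the vanishing of those $g_j$ and $\lambda_j$ that vanish at $s^*$. Every local minimizer of an NLP with $C^1$ data satisfies CAKKT [2], which gives the required sequence.

For the converse, $w_i^k\to0$ whenever $h_i(s^*)\ne0$. The remaining multipliers are then bounded by linear independence, and we pass to a limit. ∎

Gap stationarity does not imply B-stationarity, that is, the absence of descent directions in the tangent cone of the feasible set. No property of all limits of central paths can do so.

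*Example 1.* Consider $\min x$ subject to $-x^2\le0$. The barrier function $x-\mu\ln x^2$ has the local minimizer $x=2\mu$, and $E=\mu$ there. Thus $0$ is gap stationary, although the feasible set is the whole line.

## 3. The error formula and the stationary values

We use Hironaka's resolution theorem in the following form [4, Section 4].

**Lemma 1.** *Given finitely many real analytic functions $\varphi_i\not\equiv0$ on $\Re^{\bar n}$, there are a real analytic manifold $X$ and a proper surjective analytic map $\pi:X\to\Re^{\bar n}$ with the following property. Every point of $X$ is the origin of local coordinates $t$ in which*

$$\varphi_i(\pi(t))=\varepsilon_i(t)\prod_jt_j^{\alpha_{ij}}, \tag{3}$$

*where the $\alpha_{ij}$ are nonnegative integers and the $\varepsilon_i$ are analytic and nowhere zero.*

The theorem is usually stated for one function. One applies it to $\prod_i\varphi_i$ and uses unique factorization of analytic germs.

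**Lemma 2.** *Let $s^*\in\Re^{\bar n}$ and $\Delta(s)=f(s)-f(s^*)$. There are an open neighborhood $U$ of $s^*$ and a constant $C$ such that, for all $s\in U$ and all $w\in\Re^M$,*

$$|\Delta(s)|\le C\,E(s,w), \tag{4}$$

$$\Big|\Delta(s)\ln|\Delta(s)|+\sum_iw_ih_i(s)\ln|h_i(s)|\Big|\le C\,E(s,w). \tag{5}$$

*Proof.* Put $\varphi_0=\Delta$, $w_0=1$ and $\varphi_i=h_i$ for $i\geq1$. Functions that vanish identically contribute nothing and are discarded. Apply Lemma 1 to the others.

Take coordinates (3) centered at a point of $\pi^{-1}(s^*)$. Restrict them to a small cube on which $|t_j|\le1$ and on which $\ln|\varepsilon_i|$, $\nabla\varepsilon_i/\varepsilon_i$ and the derivative of $\pi$ are bounded. With $\partial_j=\partial/\partial t_j$ and $s=\pi(t)$,

$$t_j\,\partial_j\big[\varphi_i(\pi(t))\big]=\Big(\alpha_{ij}+t_j\frac{\partial_j\varepsilon_i}{\varepsilon_i}\Big)\varphi_i(s).$$

Multiply by $w_i$ and sum over $i\ge0$. By the chain rule, the left side becomes $t_j\nabla_sL(s,w)^\top\partial_j\pi(t)$. Hence there is $C_1$, independent of $w$, such that

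$$\Big|\sum_{i\ge0}\alpha_{ij}w_i\varphi_i(s)\Big|\le C_1|t_j|\,(|\Delta|+E)\qquad\text{for every }j. \tag{6}$$

Shrink the cube so that $C_1|t_j|\le\frac12$.

If $\Delta\equiv0$, then (4) is trivial. Otherwise $\Delta(\pi(0))=0$ forces $\alpha_{0j}\ge1$ for some $j$. For this $j$, (6) gives

$$|\Delta|\le\big(\max_i\alpha_{ij}\big)E+\tfrac12(|\Delta|+E),$$

which proves (4) on the image of the cube.

Next multiply (6) by $\ln|t_j|$ and sum over those $j$ with $t_j\ne0$. Since $t_j\ln|t_j|$ is bounded, (4) yields

$$\Big|\sum_{i\ge0}w_i\varphi_i(s)\sum_{j:\,t_j\ne0}\alpha_{ij}\ln|t_j|\Big|\le CE.$$

If $\varphi_i(s)=0$, the $i$-th term vanishes. If $\varphi_i(s)\ne0$, then $\alpha_{ij}=0$ whenever $t_j=0$, and the inner sum equals $\ln|\varphi_i(s)|-\ln|\varepsilon_i(t)|$. The terms containing $\ln|\varepsilon_i|$ are $O(|\Delta|+E)=O(E)$. This proves (5) on the image of the cube.

Finitely many such open cubes cover the compact set $\pi^{-1}(s^*)$. Since $\pi$ is proper, they cover $\pi^{-1}(U)$ for some neighborhood $U$ of $s^*$. Since $\pi$ is surjective, both estimates hold on $U$. ∎

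For $0<E(s,w)<1$ define the *corrected Lagrangian*

$$\hat L(s,w)=f(s)+\sum_{i=1}^Mw_ih_i(s)\,\frac{\ln|h_i(s)|}{\ln E(s,w)}. \tag{7}$$

**Theorem 1.** *Under Assumption 1 the following assertions hold.*

*(1) Every $s^*\in\Re^{\bar n}$ has a neighborhood $U$ and a constant $C$ such that, with $f^*=f(s^*)$,*

$$|f(s)-f^*|\le C\,E(s,w) \tag{8}$$

*for all $s\in U$ and $w\in\Re^M$. If moreover $0<E(s,w)<1$, then*

$$|\hat L(s,w)-f^*|\le C\,\frac{E(s,w)}{|\ln E(s,w)|}. \tag{9}$$

*(2) Let $K$ be compact. The set $V_K$ of values of $f$ at the gap stationary points in $K$ is finite. There are $\epsilon>0$ and $C$ such that, whenever $s\in K$ and $E(s,w)\le\epsilon$, the estimates in (1) hold for some $f^*\in V_K$.*

*Proof.* (1) Inequality (8) is (4). Put $\varrho=\Delta/E$, so that $|\varrho|\le C$. Then

$$\Delta\ln|\Delta|-\Delta\ln E=E\,\varrho\ln|\varrho|=O(E).$$

Substituting this in (5) and dividing by $|\ln E|$ gives (9).

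(2) If $s'\in U$ is gap stationary, then (8), applied along the sequence of Definition 2, gives $f(s')=f(s^*)$. The gap stationary points in $K$ form a compact set. Finitely many neighborhoods $U$ centered in this set cover it, so $V_K$ is finite. On the compact remainder of $K$, the function $\inf_wE(s,w)$ is bounded away from zero, since otherwise the remainder would contain a gap stationary point. Choose $\epsilon$ below this bound. ∎

The theorem applies at once to ordinary nonlinear programs.

**Corollary 1.** *The CAKKT points of an analytic NLP have finitely many objective values on each compact set. Suppose, in the inequality-constrained case, that a bounded sequence satisfies $c(x^j)<0$ and*

$$\Big\|\nabla f(x^j)-\mu_j\sum_i\frac{\nabla c_i(x^j)}{c_i(x^j)}\Big\|=O(\mu_j),\qquad\mu_j\downarrow0.$$

*Then $f(x^j)-f(x^*)=O(\mu_j)$ along every subsequence converging to a point $x^*$.*

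*Proof.* CAKKT points are gap stationary. For the second claim take $w_i=-\mu_j/c_i(x^j)$, so that $E=O(\mu_j)$, and use (8). ∎

Thus the classical $O(\mu)$ estimate for convex barrier methods [9] holds for every analytic program, relative to the value at the limit.

We next locate the gap stationary points. A *stratification* will mean a locally finite partition into subanalytic analytic submanifolds, called strata. We need the following fact [12, Part I, Section 1.7]. Given a proper analytic map and locally finite families of subanalytic sets in its source and target, both spaces can be stratified so that the given sets are unions of strata and each stratum of the source is mapped submersively into a stratum of the target.

**Theorem 2.** *Under Assumption 1 there is a stratification of $\Re^{\bar n}$, depending only on the constraints, for which the feasible set is a union of strata and the following assertions hold.*

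*(1) For every objective $f$, even one that is only $C^1$, each gap stationary point is a critical point of the restriction of $f$ to its stratum.*

*(2) Let $f$ be analytic and $f_a=f+a^\top(x,y)$. For almost every $a\in\Re^{n+m}$, any two gap stationary points for $f_a$ with the same objective value have the same component $(x,y)$. Hence the gap stationary points in a compact set have finitely many components $(x,y)$.*

*Proof.* Apply Lemma 1 to the functions $h_i\not\equiv0$. Let $X_k$ be the set of points of $X$ at which $\prod_ih_i(\pi(\cdot))$ vanishes to order exactly $k$. These sets are semianalytic and form a locally finite partition. Stratify $\pi$ compatibly with them and with the feasible set.

(1) Let $(s^k,w^k)$ be as in Definition 2. By properness, a subsequence of $\{s^k\}$ lifts to a convergent sequence in $X$. Take coordinates (3) centered at its limit, and put $J=\{j:\alpha_{ij}>0\text{ for some }i\}$.

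For $j\notin J$ we have $|\partial_j[h_i(\pi(t))]|\le C|h_i(\pi(t))|$. The chain rule therefore gives

$$\big|\partial_j[f(\pi(t))]\big|\le C\,E(\pi(t),w)\qquad\text{for all }w.$$

Passing to the limit, $\partial_j[f(\pi(t))]=0$ at $t=0$ for all $j\notin J$.

Near $t=0$, the set $X_k$ containing the origin is $\{t:t_j=0,\ j\in J\}$. Thus $f(\pi(\cdot))$ is critical at the origin on $X_k$, and hence on the stratum through the origin. This stratum is mapped submersively into the stratum of $s^*$, which proves the claim.

(2) Fix two strata $S$ and $S'$, possibly equal. Consider the triples $(s,s',a)\in S\times S'\times\Re^{n+m}$ such that $s$ and $s'$ are critical for $f_a$ on their strata, $f_a(s)=f_a(s')$, and $(x,y)\ne(x',y')$. They form an open part of an analytic subset of an analytic manifold, and hence a countable union of analytic submanifolds.

Differentiate $f_a(s)=f_a(s')$ along a tangent vector $(ds,ds',da)$ of one of these submanifolds. By criticality the terms in $ds$ and $ds'$ vanish, leaving

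$$\big((x,y)-(x',y')\big)^\top da=0.$$

So the projection onto $a$ is nowhere a submersion, and its image is null by Sard's theorem. There are countably many pairs of strata, so the first assertion follows from (1). The second then follows from Theorem 1(2). ∎

Example 1 shows that the stratification must depend on the constraint functions and not only on the feasible set.

## 4. A coefficient-free bound for polynomial data

Theorem 1 is local, and its constant depends on the problem. For polynomial data we now give a global bound with a universal constant. The starting point is the identity $w_ih_i=w_i\,\partial L/\partial w_i$, which lets us treat primal and dual variables alike. For a polynomial $Q$ in $\zeta=(\zeta_1,\dots,\zeta_N)$, put

$$\sigma(\zeta)=\zeta\circ\nabla Q(\zeta).$$

A generic point lies on a complex weighted central path $\sigma(\zeta)=tb$, and we estimate $Q$ along this curve.

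**Lemma 3.** *Let $Q$ be a complex polynomial of degree at most $d$ in $N$ variables, $d\geq1$. There is a set $V\subset\mathbb C$ with at most $d^N$ elements such that*

$$\operatorname{dist}(Q(\zeta),V)\le4d^{2N-1}\|\sigma(\zeta)\|_1\qquad\text{for all }\zeta\in\mathbb C^N. \tag{10}$$

*Proof.* Suppose first that the homogeneous parts of degree $d$ of $\sigma_1,\dots,\sigma_N$ have no common zero except the origin. Then

$$\|\sigma(\zeta)\|\ge C^{-1}\|\zeta\|^d\qquad\text{for large }\zeta. \tag{11}$$

So $\sigma$ is proper and has finite fibers. Let $V=Q(\sigma^{-1}(0))$. By Bézout's theorem, $V$ has at most $d^N$ elements.

The critical values of $\sigma$ lie in a proper algebraic subset of $\mathbb C^N$, and $\sigma$ is dominant. By density it therefore suffices to prove (10) at a point $\bar\zeta$ for which $b=\sigma(\bar\zeta)$ is a regular value, all $b_k\ne0$, and $\sum_kb_k\ne0$.

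*(a) The curve.* Let $\Gamma=\sigma^{-1}(\mathbb Cb)$, and write $\sigma(\zeta)=t(\zeta)b$ on $\Gamma$. The set $\Gamma$ is defined by the $N-1$ equations

$$b_N\sigma_k(\zeta)-b_k\sigma_N(\zeta)=0,\qquad k<N, \tag{12}$$

and $t$ has finite fibers on it. Hence all its components have dimension one.

Since $t$ is proper, it maps each component onto $\mathbb C$. Each component thus contains a point of $\sigma^{-1}(b)$, where the Jacobian of $\sigma$ is nonsingular. It follows that the equations (12) have independent differentials at all but finitely many points of $\Gamma$.

By Euler's identity, $d\cdot Q-\sum_k\sigma_k$ has degree less than $d$. On $\Gamma$ we have $\sum_k\sigma_k=t\sum_kb_k$, so (11) shows that $Q$ is proper on $\Gamma$. Consequently, outside a finite set $Z\subset\mathbb C$, the fiber $\Gamma\cap Q^{-1}(\omega)$ is given locally by finitely many distinct holomorphic branches $\zeta^\iota(\omega)$. We enlarge $Z$ so that (12) has full rank on these branches.

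*(b) A mean value inequality.* Let $R=\operatorname{dist}(Q(\bar\zeta),V)$, which we may suppose positive. Let $D$ be the open disc with center $Q(\bar\zeta)$ and radius $R$. Over $D$ we have $t\ne0$, and hence $\zeta_k\ne0$ for all $k$. Differentiating $Q(\zeta^\iota(\omega))=\omega$ gives

$$1=t(\zeta^\iota)\sum_kb_k\frac{(\zeta^\iota_k)'}{\zeta^\iota_k}. \tag{13}$$

The function $\Psi(\omega)=\sum_\iota|t(\zeta^\iota(\omega))|^{-1}$ is subharmonic on $D\setminus Z$. By properness it is bounded near each point of $D$, so it extends subharmonically to $D$. Its value at the center is at least $1$, because $t(\bar\zeta)=1$ and $\bar\zeta$ is not isolated in $\Gamma$. The mean value inequality and (13) give

$$\pi R^2\le\int_D\Psi\le\sum_k|b_k|\int_D\sum_\iota\Big|\frac{(\zeta^\iota_k)'}{\zeta^\iota_k}\Big|. \tag{14}$$

*(c) Counting.* Write $\omega=\omega_1+\mathrm i\,\omega_2$. By the Cauchy–Riemann equations,

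$$\Big|\frac{(\zeta^\iota_k)'}{\zeta^\iota_k}\Big|\le\Big|\frac{\partial\arg\zeta_k^\iota}{\partial\omega_1}\Big|+\Big|\frac{\partial\arg\zeta_k^\iota}{\partial\omega_2}\Big|. \tag{15}$$

Fix $k$ and a horizontal chord of $D$ that misses $Z$. Integrate the first term on the right of (15) along the chord and sum over $\iota$. By the area formula, the result is $\int_0^\pi\mathcal N(\phi)\,d\phi$. Here $\mathcal N(\phi)$ counts the points of $\Gamma$ over the chord at which $\arg\zeta_k\equiv\phi\pmod\pi$ and $\partial\arg\zeta_k/\partial\omega_1\ne0$.

Each such point is a nondegenerate solution of $2N$ real polynomial equations in $\Re^{2N}$: the real and imaginary parts of (12), the equation $\operatorname{Im}Q=\omega_2$, and the linear equation $\operatorname{Im}(\exp(-\mathrm i\phi)\zeta_k)=0$. By Bézout's theorem, $\mathcal N(\phi)\le d^{2N-1}$.

The integral along the chord is therefore at most $\pi d^{2N-1}$, and the integral over $D$ is at most $2\pi Rd^{2N-1}$. Vertical chords give the same bound for the second term of (15). Now (14) yields $\pi R^2\le4\pi Rd^{2N-1}\|b\|_1$, which is (10).

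*(d) The general case.* Put $Q_\epsilon=Q+\epsilon\sum_k\zeta_k^d$. For large $\epsilon$ it satisfies our initial supposition, as one sees by considering a coordinate of largest modulus. The resultant of the $N$ leading forms is thus a nonzero polynomial in $\epsilon$. So the supposition holds for all but finitely many $\epsilon$.

List the corresponding sets $V_\epsilon$ as $d^N$-tuples, with repetitions if necessary. Choose $\epsilon\to0$ so that every entry converges on the Riemann sphere, and let $V$ consist of the finite limits. For each fixed $\zeta$, inequality (10) passes to the limit. ∎

For quadratic polynomials the constant is much smaller. The choice of a principal minor of largest modulus in the next proof is taken from Mehrmann and Poloni [20].

**Lemma 4.** *Let $Q$ be a real polynomial of degree at most two in $N$ variables. There is a set $V\subset\Re$ with at most $2^N$ elements such that*

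$$\operatorname{dist}(Q(\zeta),V)\le\big(1+N/\sqrt2\big)\|\sigma(\zeta)\|_1\qquad\text{for all }\zeta\in\Re^N.$$

*Proof.* Let $A=\nabla^2Q$ and $\chi=\nabla Q(\zeta)$. Consider the index sets $B$ for which the principal submatrix $A_B$ is nonsingular, including $B=\emptyset$ with $\det A_\emptyset=1$. Write $B'$ for the complement of $B$. Let $\zeta^B$ be the unique point with $\chi_B=0$ and $\zeta_{B'}=0$, and let $V$ consist of the values $Q(\zeta^B)$.

Delete the variables on which $Q$ does not depend. By density we may then assume that all $\sigma_k(\zeta)\ne0$. Rescaling the variables changes neither $V$ nor $\sigma$, so we may also assume that $|\zeta_k|=|\chi_k|=|\sigma_k|^{1/2}$. Choose $B$ to maximize $|\det A_B|$.

Regard $\tilde Q=Q-\chi_B^\top\zeta_B$ as a quadratic function of $\xi=(\chi_B,\zeta_{B'})$. Its gradient is $(-\zeta_B,\chi_{B'})$, and $\tilde Q(0)=Q(\zeta^B)$. If $W$ denotes its Hessian, Taylor's formula at $\xi$ gives

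$$Q(\zeta)-Q(\zeta^B)=\sum_{k\in B'}\sigma_k-\tfrac12\xi^\top W\xi. \tag{16}$$

Up to the signs of some rows, the symmetric matrix $W$ is the principal pivot transform of $A$ on $B$. By Tucker's identity [28],

$$|\det W_I|=|\det A_{B\triangle I}|/|\det A_B|\le1$$

for every index set $I$, where $\triangle$ is the symmetric difference. Sets with one and two elements give $|W_{kk}|\le1$ and $|W_{kl}|\le\sqrt2$. Hence $|\xi^\top W\xi|\le\sqrt2\|\xi\|_1^2\le\sqrt2N\|\sigma\|_1$, and (16) proves the lemma. ∎

We collect these estimates for problem (1). Put

$$E_1(s,w)=\sum_{k}\Big|s_k\frac{\partial L}{\partial s_k}(s,w)\Big|+\sum_i|w_ih_i(s)|\ \le\ \max\{1,\|s\|\}\,E(s,w).$$

**Theorem 3.** *Let $f$ and the $h_i$ be polynomials with $\deg f\le d$ and $\deg h_i\le d-1$, where $d\ge2$. Put $N=\bar n+M$. There is a set $V\subset\Re$ with at most $d^N$ elements such that*

$$\operatorname{dist}(f(s),V)\le C_{d,N}\,E_1(s,w)\qquad\text{for all }s\in\Re^{\bar n},\ w\in\Re^M, \tag{17}$$

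*where $C_{2,N}=N+2$ and $C_{d,N}=1+4d^{2N-1}$ for $d\ge3$.*

*The set $V$ contains the objective value of every gap stationary point. For almost every $a$, the gap stationary points for $f+a^\top(x,y)$ have at most $d^N$ components $(x,y)$.*

*Proof.* Take $Q=L$ and $\zeta=(s,w)$, so that $\|\sigma\|_1=E_1$ and $|f-L|\le E_1$. Apply Lemma 4 if $d=2$. Otherwise apply Lemma 3 and replace the elements of $V$ by their real parts. This proves (17).

Along a sequence as in Definition 2 we have $E_1\to0$, so the limiting value lies in $V$. The last claim follows from Theorem 2(2). ∎

The case $d=2$ covers every MPEC with a quadratic objective and affine $c$, $g$ and $F$, with no convexity or monotonicity assumption. The set $V$ may contain other numbers besides the gap stationary values.

## 5. The residual of the relaxed barrier problem

Let $G=(c,g,-\lambda,-\lambda\circ g)$, which has $q=p+3\ell$ components. Put $G_\theta=G-\theta\hat e$, where $\hat e$ has ones in its last $\ell$ positions and zeros elsewhere. The relaxed barrier problem of [18] is

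$$\min\ f(s)-\mu\sum_{i=1}^q\ln z_i\quad\text{s.t.}\quad G_\theta(s)+z=0,\quad H(s)=0, \tag{18}$$

with $\theta=\tau\mu$ for a fixed $\tau>0$. To multipliers $u=(u^c,u^g,u^\lambda,u^\theta)$ and $v$ of its constraints we associate

$$w=(u^c,\ v,\ u^g-u^\theta\circ\lambda,\ -u^\lambda-u^\theta\circ g). \tag{19}$$

Then $\nabla_sL(s,w)$ equals $r:=\nabla f+\nabla G\,u+\nabla H\,v$, and

$$E(s,w)\le\|r\|+2\sum_i|u_iG_i|+\sum_i|v_iH_i|. \tag{20}$$

The algorithm of Liu and Sun reduces $\mu$ when $z>0$, $u>0$ and

$$\|r\|<\gamma\mu,\qquad\|(G_\theta+z,H)\|<\gamma\mu,\qquad\|z\circ u-\mu e\|<\gamma\mu. \tag{21}$$

Its penalty parameter $\rho$ is then raised so that it dominates $\|(u,v)\|$ up to a constant. Their analysis distinguishes bounded from unbounded $\rho$. The next result needs only $\rho\mu\to0$.

**Proposition 2.** *Let $(s^j,z^j,u^j,v^j)$ satisfy (21) with $\mu=\mu_j\downarrow0$, where the $s^j$ lie in a compact set $K$. If $\mu_j\|(u^j,v^j)\|\to0$, then every limit point of $\{s^j\}$ is feasible and gap stationary, and*

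$$\operatorname{dist}(f(s^j),V_K)=O\big(\mu_j(1+\|(u^j,v^j)\|)\big).$$

*Proof.* Feasibility follows from (21) and $z>0$. Also by (21),

$$|u_iG_i|\le(1+\gamma)\mu+(\gamma+\tau)\mu u_i,\qquad|v_iH_i|\le\gamma\mu|v_i|.$$

Now apply (20) and Theorem 1(2). ∎

Example 4 below shows that the growth condition cannot be dropped for the test (21). It is not needed, however, if the constraint residuals vanish or are tied to the multipliers. Consider the system

$$\|r\|\le\gamma\mu,\qquad G_\theta+z=\nu u,\qquad H=\nu v,\qquad z\circ u=\mu e,\qquad z>0. \tag{22}$$

Here either $\nu=0$, which includes the KKT points of (18), or $\nu=\mu^\beta$ for a fixed rational $\beta>0$. Put

$$T=\theta\,\hat e^\top u+\nu\|(u,v)\|^2.$$

We use standard properties of globally subanalytic sets and functions, which we call definable [8]. They are closed under first-order definitions, and a definable family of nonempty sets has a definable selection. A definable function of a small $\mu>0$ has a convergent Puiseux expansion with finitely many negative powers.

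**Proposition 3.** *Let $K$ be a closed ball. There are positive constants $\epsilon$, $\eta$ and $C$ such that every solution of (22) with $s\in K$, $\mu\le\epsilon$ and $\nu\|(u,v)\|\le\epsilon$ satisfies*

$$T\le C\mu^\eta,\qquad E(s,w)\le C\mu^\eta.$$

*In particular, every limit as $\mu\downarrow0$ of the $s$-components of KKT points of (18) is gap stationary.*

*Proof.* We first claim that $T\to0$, uniformly over the solutions with $s\in K$, as $\mu+\nu\|(u,v)\|\to0$.

Suppose not. These solutions form a definable set. By definable selection there is a definable curve of solutions along which $\mu\to0$, $\nu\|(u,v)\|\to0$, and $T$ is bounded away from zero. Along this curve $\mu$ is eventually strictly monotone, so we use it as the parameter.

Let $\mathcal D=\mu\,d/d\mu$. By the Puiseux expansion, $\mathcal D\psi\to0$ for every bounded definable $\psi$. For every definable $\psi\neq0$, the ratio $\mathcal D\psi/\psi$ tends to the leading exponent of $\psi$.

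From $G=\theta\hat e+\nu u-z$, $H=\nu v$ and $\mathcal D\theta=\theta$ we obtain

$$\begin{aligned}\mathcal Df&=r^\top\mathcal Ds-u^\top\mathcal DG-v^\top\mathcal DH\\&=r^\top\mathcal Ds-\theta\,\hat e^\top u-(u,v)^\top\mathcal D\big[\nu(u,v)\big]+\mu\sum_i\frac{\mathcal Dz_i}{z_i}.\end{aligned} \tag{23}$$

The left side of (23) tends to zero, and so do the first and last terms on the right.

Let $\psi=\nu\|(u,v)\|$. If $\psi$ vanishes for small $\mu$, then (23) gives $T=\theta\hat e^\top u\to0$. Otherwise $\psi$ has a leading exponent $\eta_0$, which is positive because $\psi\to0$. Then

$$(u,v)^\top\mathcal D\big[\nu(u,v)\big]=\frac{\psi\,\mathcal D\psi}{\nu}=(\eta_0+o(1))\,\nu\|(u,v)\|^2.$$

Both this term and $\theta\hat e^\top u$ are eventually nonnegative, so (23) again gives $T\to0$. This contradiction proves the claim.

Choose $\epsilon$ so that $T\le1$ whenever $\mu\le\epsilon$ and $\nu\|(u,v)\|\le\epsilon$. For these solutions, $\nu\|(u,v)\|\le\sqrt{\nu T}\le\sqrt\nu$. By the claim, the supremum of $T$ over such solutions with a given $\mu$ (taken as zero if there are none) tends to zero with $\mu$. This supremum is definable, so it is $O(\mu^\eta)$ for some $\eta\in(0,1]$.

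Finally, $u_iG_i=\theta\hat e_iu_i+\nu u_i^2-\mu$ and $v_iH_i=\nu v_i^2$. Thus (20) gives $E\le\gamma\mu+2(T+q\mu)$. ∎

For augmented Lagrangian methods, a corresponding statement that the complementarity products vanish was derived in [2] from a Łojasiewicz-type inequality.

## 6. A regularized algorithm and its global convergence

Problem (18) may have no strictly feasible point. We therefore take $\nu>0$ and use a penalty-barrier function of the classical type [9,10]:

$$\Phi_\mu(s)=\min_{z>0}\Big\{f(s)-\mu\sum_i\ln z_i+\frac1{2\nu}\|(G_\theta(s)+z,H(s))\|^2\Big\},$$

where $\theta=\tau\mu$ and $\nu=\mu^\beta$. The minimizing slacks and the corresponding multipliers are

$$z_i=\tfrac12\Big(\sqrt{G_{\theta,i}^2+4\mu\nu}-G_{\theta,i}\Big),\qquad u_i=\frac\mu{z_i},\qquad v=\frac H\nu. \tag{24}$$

They satisfy the equations in (22). The function $\Phi_\mu$ is analytic on $\Re^{\bar n}$, and $\nabla\Phi_\mu=r$.

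**Algorithm 1.** *(The regularized relaxed barrier method)*

*Step 1.* Choose $s^0\in\Re^{\bar n}$, $\mu_1\in(0,1)$, $\kappa\in(0,1)$, $\tau>0$, $\gamma>0$ and a rational $\beta\in[1,2)$. Let $j:=1$.

*Step 2.* Starting from $s^{j-1}$, apply a descent method to $\Phi_{\mu_j}$ until it finds $s^j$ with

$$\|\nabla\Phi_{\mu_j}(s^j)\|\le\gamma\mu_j,\qquad\Phi_{\mu_j}(s^j)\le\Phi_{\mu_j}(s^{j-1}). \tag{25}$$

*Step 3.* Compute $(z^j,u^j,v^j)$ by (24), $w^j$ by (19), and $E_j=E(s^j,w^j)$. Set $\mu_{j+1}=\kappa\mu_j$ and $j:=j+1$, and go to Step 2.

A standard line-search or trust-region method completes Step 2 in finitely many iterations if its own iterates stay bounded. We do not estimate the number of these inner iterations.

Let $P=\frac12\|(G_+,H)\|^2$. We call $s$ an *infeasible stationary point* if $P(s)>0$ and $\nabla P(s)=0$. This is the notion of [18] with $\theta=0$.

**Theorem 4.** *Under Assumption 1, suppose that Algorithm 1 generates a bounded infinite sequence $\{s^j\}$. Then exactly one of the following alternatives holds.*

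*(A) Every limit point is an infeasible stationary point.*

*(B) Every limit point is feasible and gap stationary, and $f(s^j)$ converges to a number $f^*$. There are $C,\eta>0$ such that, for all large $j$,*

$$E_j\le C\kappa^{\eta j},\qquad|f(s^j)-f^*|\le CE_j,\qquad|\hat L(s^j,w^j)-f^*|\le\frac{CE_j}{|\ln E_j|}, \tag{26}$$

*the last estimate provided that $E_j>0$.*

*In case (B), a limit point is weak stationary if the MPEC-LICQ holds there. It is strong stationary if $(u^j,v^j)$ is bounded along a subsequence converging to it. If the objective is $f+a^\top(x,y)$ with $a$ outside the null set of Theorem 2(2), then in case (B) the whole sequence $\{(x^j,y^j)\}$ converges R-linearly.*

*Proof.* Let $K$ be a closed ball containing the iterates. All estimates below are uniform for $s\in K$ and $\mu\le\mu_1$.

By (24) and $\nu\le\mu$, we have $0\le\nu u_i-(G_{\theta,i})_+\le\sqrt{\mu\nu}\le\mu$. Hence

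$$\nu u=G_++O(\mu). \tag{27}$$

Also $\mu\nu/C\le z_i\le C$, so that $\mu\sum_i|\ln z_i|=O(\sqrt\mu)$. Therefore

$$\Phi_\mu=f+\frac1{2\nu}\|(\nu u,H)\|^2+O(\sqrt\mu). \tag{28}$$

It follows that $\nu\Phi_\mu=P+O(\mu)$. By (27) we also have $\nu\nabla\Phi_\mu=\nabla P+O(\mu)$. So (25) gives

$$P(s^j)\le P(s^{j-1})+O(\mu_j),\qquad\nabla P(s^j)\to0.$$

A bounded sequence whose increments are bounded above by the terms of a convergent positive series is convergent. Thus $P(s^j)$ converges. If its limit is positive, (A) holds.

Suppose that the limit is zero. Then all limit points are feasible, and $\nu_j\|(u^j,v^j)\|\to0$ by (27). Proposition 3 gives $T_j+E_j=O(\mu_j^\eta)$. This proves the first estimate in (26) and the gap stationarity of the limit points.

By (27), $P(s^j)/\nu_j\le T_j+O(\mu_j^{2-\beta})$. Using (25), (27), (28) and $\nu_{j+1}=\kappa^\beta\nu_j$, we obtain

$$\begin{aligned}f(s^{j+1})&\le\Phi_{\mu_{j+1}}(s^j)+O(\sqrt{\mu_j})\\&\le f(s^j)+\frac{2P(s^j)}{\nu_{j+1}}+O\big(\mu_j^{2-\beta}+\sqrt{\mu_j}\big)\\&\le f(s^j)+O\big(\mu_j^\eta+\mu_j^{2-\beta}+\sqrt{\mu_j}\big).\end{aligned}$$

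The error terms are summable because $\beta<2$. So $f(s^j)$ converges to some $f^*$.

The set of limit points is compact, and $f=f^*$ on it. Cover it by finitely many neighborhoods from Theorem 1(1), centered at limit points. They contain $s^j$ for all large $j$, which proves the rest of (26).

Weak stationarity under the MPEC-LICQ follows from Proposition 1. If the multipliers converge along a subsequence, the limit $w$ of (19) satisfies $E=0$ and $w^c\geq0$. At indices with $g_i=\lambda_i=0$ it has $w_i^g=u_i^g\ge0$ and $w_i^\lambda=-u_i^\lambda\le0$. This is strong stationarity.

For the last assertion, all limit points have the same objective value. By Theorem 2(2) they have the same component $(x,y)$, so $\{(x^j,y^j)\}$ converges. Let $Y$ be the finite set of components $(x,y)$ of the gap stationary points in $K$. Take the supremum of $\operatorname{dist}((x,y),Y)$ over the solutions in Proposition 3 with a given $\mu$. It is definable, and it tends to zero with $\mu$ because all limits of such solutions are gap stationary. Hence it is $O(\mu^{\eta'})$ for some $\eta'>0$, which gives the R-linear rate. ∎

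## 7. Examples

The first two examples come from the numerical section of [18]. They illustrate that the accuracy of the objective value is measured by $E$ and not by $\mu$. The others concern the hypotheses and the constants. All calculations are in closed form.

*Example 2.* The test problem *scholtes4* is

$$\min\ x_1+x_2-x_3\quad\text{s.t.}\quad x_3\le4x_1,\quad x_3\le4x_2,\quad x_1,x_2\ge0,\quad x_1x_2=0.$$

Its optimal value is $0$, and its minimizer is not strong stationary. The relaxation $x_1x_2\le\theta$ has the solution $(\sqrt\theta,\sqrt\theta,4\sqrt\theta)$. Take the multiplier $\frac12$ for each of the first two constraints and $1$ for each of the functions $x_1$ and $x_2$. Then $f=-2\sqrt\theta$ and $E=2\sqrt\theta$. For $\theta=2\cdot10^{-7}$ this gives $f\approx-8.94\cdot10^{-4}$, as in Table 3 of [18].

*Example 3.* Liu and Sun also consider

$$\min\ (x-2)^2+y^2\quad\text{s.t.}\quad x\ge0,\quad(1-x)^3-\lambda=0,\quad y,\lambda\ge0,\quad y\lambda=0,$$

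whose minimizer $(1,0,0)$ is singular. At $s=(1-t,0,t^3)$ take $w^H=w^\lambda=-2(1+t)/(3t^2)$, with the other multipliers zero. Then $\nabla_sL=0$, $E=\frac23t(1+t)$ and $f-f^*=2t+t^2$. As $t\downarrow0$,

$$f-f^*\sim3E,\qquad L-f^*\sim2E,\qquad\hat L-f^*\sim3\ln\tfrac32\cdot\frac E{|\ln E|}.$$

So the ordinary Lagrangian does not remove the leading error, and the orders in (8) and (9) are exact.

*Example 4.* Let $f=x+y$, $F=x$ and $g=-y$, so that $H=x-\lambda$. Fix $a\in(0,1]$. For $\mu<a$ put

$$s=(a,-\mu,a),\quad v=-1,\quad u^\lambda=\frac\mu a,\quad u^\theta=\frac{1-u^\lambda}\mu,\quad u^g=1+au^\theta,\quad z_i=\frac\mu{u_i}.$$

Then $r=0$, $H=0$, $z\circ u=\mu e$ and

$$G_\theta+z=(\mu,\ 0,\ -(a+\tau)\mu)+O(\mu^2).$$

If $\gamma\ge\tau+2$, as for the values $\tau=2$ and $\gamma=100$ used in [18], the test (21) holds for small $\mu$. The limits $(a,0,a)$ have a continuum of objective values. They satisfy the MPEC-LICQ, and none of them is weak stationary.

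Here $\mu\|(u,v)\|$ is bounded, so the condition in Proposition 2 cannot be weakened to boundedness. The example concerns the test alone; we do not claim that the inner iteration of [18] generates these points. Related effects of inexact solution are studied in [1,14].

*Example 5.* Analyticity cannot be replaced by smoothness together with definability in an o-minimal structure. On the half-plane $x_1>0$ let

$$f=-x_1,\qquad c_1=\exp(-1/x_2^2),\qquad c_2=-\exp(-x_1/x_2^2),$$

with $c_1=c_2=0$ for $x_2=0$. These functions are $C^\infty$ and definable in the real exponential field. For $x_2\ne0$ choose positive multipliers with $w_1c_1=x_1x_2^2$ and $w_2c_2=-x_2^2$. Then $\nabla_xL=0$ and $E=(1+x_1)x_2^2$. Every feasible point $(x_1,0)$ is therefore gap stationary, and the stationary values fill a half-line.

*Example 6.* Let $d\ge3$, $k=d-1$ and $n\geq2$, and consider

$$\min\ x_1\quad\text{s.t.}\quad x_{i+1}-x_i^k\le0\quad(i<n),\qquad-x_n\le0.$$

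For $t>0$ put $x_i=t^{k^{i-1}}$. The equation $\nabla_xL=0$ is solved by $w_ix_{i+1}=t/k^i$ for $i<n$ and $w_n=w_{n-1}$. Thus $f=t$ and $E_1=t/k^{n-1}$. Let $t\to\infty$. For any finite set $V$, the constant in (17) must then be at least $(d-1)^{N/2-1}$, where $N=2n$.

The size of $V$ must also grow exponentially, already for $d=2$. Take $g=-y$, $F=e-y$ and $f=\sum_j2^jy_j$. The feasible vectors $y$ are the elements of $\{0,1\}^\ell$. Each is locally optimal, and their $2^\ell$ objective values are distinct.
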